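# Learning Truncated Markov Random Fields without Knowing the Truncation Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parameter estimation for a distribution on $\{0,1\}^n$ whose samples are observed only when they fall in a set $S$. For product distributions, the algorithms of Fotakis, Kalavasis and Tzamos and of Chauhan and Panageas query a membership oracle for $S$. Chauhan and Panageas ask whether an unknown set can be handled, and whether one can treat models from which sampling is hard.

We show that both are possible at once. Let $S$ be an unknown polynomial threshold set of constant degree, with arbitrary weights and arbitrarily small mass. Under a local information condition that generalizes fatness, we learn the graph and parameters of a bounded-degree Markov random field in polynomial time, at any constant temperature. The algorithm uses $\mathrm{poly}(n)/\epsilon^2$ truncated samples and no queries. For an unknown halfspace, a lower bound on the Fisher information implies the local condition. The rate $1/\epsilon^2$ is optimal, as is the linear dependence of the exponent of $n$ on the degree of $S$. We also show that low influence alone does not suffice: sets of total influence $O(1/n)$ can require exponentially many samples at inverse-polynomial accuracy.

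## 1 Introduction

A sample is *truncated* if it is recorded only when it lies in some set $S$. Daskalakis, Gouleakis, Tzamos and Zampetakis [DGTZ18] gave a polynomial-time estimator for high-dimensional truncated Gaussians, and Fotakis, Kalavasis and Tzamos [FKT22] began the study of the discrete problem. They learn a Boolean product distribution when the truncation is *fat*, meaning that flipping any given bit of a sample has a noticeable chance of staying in $S$. Chauhan and Panageas [CP26] extend this approach to flips of several bits. These guarantees do not depend on the mass of $S$, which matters because combinatorial constraints often leave exponentially little mass.

Both algorithms ask an oracle whether a flipped sample belongs to $S$. In applications, the selection rule is often unknown. An analyst may see the records of admitted patients or approved borrowers without knowing the score that selected them. Some restriction on $S$ is then necessary, since an arbitrary unknown set can imitate a change of parameters [DGTZ18, FKT22].

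For Gaussians, polynomial-time estimation is possible under an unknown halfspace [LMZ24, LSSW26]. Vári-Kakas and Wiedmer [VW26] recently extended this to constant-degree threshold sets of non-negligible mass, by integrating by parts against a polynomial that vanishes on the boundary of $S$. On the hypercube, the points that leave $S$ after one flip can carry a constant fraction of the distribution, and there is no reason for a low-degree polynomial to vanish on them. For graphical models there is a further obstacle. We cannot compare the data with samples from a candidate model, because producing such samples is NP-hard at low temperature [SS12]. This leads to the following question.

> *Can a discrete graphical model be learned in polynomial time from truncated samples alone, when the truncation set is unknown and its mass may be exponentially small?*

We answer it affirmatively for bounded-degree models and threshold sets of constant degree. This addresses open questions (ii) and (iii) of [CP26] together.

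### 1.1 Our Results

We measure the complexity of the unknown set as follows.

**Definition 1.1 (Threshold Degree).** A set $S\subseteq\{0,1\}^n$ has *threshold degree at most $d$* if $S=\{x:q(x)>0\}$ for a real polynomial $q$ of degree at most $d$.

The coefficients of $q$ are unrestricted. Halfspaces have degree one. The solutions of a $d$-CNF formula have degree at most $d$. So does their intersection with any set of degree $d$, since we can subtract from $q$ a large multiple of the number of violated clauses. The definition therefore covers an unknown score threshold combined with any number of unknown local hard constraints. Decision trees of size $s$ have degree at most $\log_2 s$ [Blu92].

We measure local information by the *flip matrix* $\Gamma_k$, defined in Section 4. It records how the sufficient statistics change along flips of at most $k$ bits that stay in $S$. For product distributions, $\Gamma_1\succeq\gamma \mathrm{Id}$ is exactly $\gamma$-fatness. The multi-bit assumptions of [CP26] imply a lower bound on $\Gamma_k$.

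**Informal Theorem 1 (Unknown threshold sets).** *Consider a Markov random field of constant order and width $R$ on an unknown graph of constant degree. Let it be truncated by an unknown set of threshold degree $d$, and suppose $\Gamma_k\succeq\lambda\mathrm{Id}$ for a constant $k$. Then its parameters can be estimated to $\ell_2$-error $\epsilon$, with probability $1-\delta$, from*
$$N=\mathrm{poly}(n^d,e^R,1/\lambda)\cdot\frac{\log(2/\delta)}{\epsilon^2}$$
*samples, in time $\mathrm{poly}(N)$.*

The algorithm makes no membership queries and never samples from a candidate model. The mass of $S$ does not appear in the bound. For halfspaces, the local condition follows from the usual non-degeneracy condition of parametric statistics.

**Informal Theorem 2 (Unknown halfspaces).** *If $S$ is an unknown halfspace, the same conclusion holds whenever the Fisher information matrix of the truncated model is at least $\lambda\mathrm{Id}$.*

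We are not aware of an earlier polynomial-time algorithm for an Ising model truncated by an unknown halfspace, even at high temperature and constant mass.

Question (iii) of [CP26] proposes low influence as the property that might make an unknown set tractable. We show that this property is insufficient, and that our dependence on $d$ is necessary.

**Informal Theorem 3 (Lower bounds).** *For fixed $d$, estimating a product distribution under an unknown set of threshold degree $d$ requires $\Omega(n^{d/2})$ samples, even at constant mass, fatness and accuracy. If the set is only known to have total influence $O(1/n)$, accuracy $1/n^2$ requires $2^{\Omega(n)}$ samples.*

Our algorithm estimates the parameters without recovering $S$. In a truncated product distribution, the conditional probability that a bit equals one, given the other bits, is $0$, $1$, or the true bias $p$. For a threshold $r\in(0,1)$ away from $p$, a low-degree polynomial separates the points where this probability is well above $r$ from those where it is well below. A noise-tolerant halfspace learner aimed at $r$ therefore cannot reach a contradiction. When $r\approx p$, we show how to drive it to a contradiction with the help of two auxiliary learners. Its failure certifies the value of $p$.

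### 1.2 Related Work

The closest results on the hypercube are [FKT22, CP26], which treat product distributions with a membership oracle. Chauhan and Panageas [CP25] also estimate the inverse temperature of an Ising model with a known graph and a known $k$-SAT constraint from one sample. De, Diakonikolas and Servedio [DDS15] learn the uniform distribution on an unknown halfspace of any mass. They too use an online halfspace learner, but their underlying measure is known and can be sampled. Unknown local constraints can be approximated by excluding unseen patterns, as in structure learning of $H$-colorings [BCŠV18]. Halfspaces admit no such distribution-free learning from positive examples [Nat87].

For continuous distributions with unknown truncation, the general algorithms of [KTZ19, LMZ24] take time $n^{\mathrm{poly}(1/\epsilon)}$. For a Gaussian and a degree-$d$ threshold set of mass $\alpha$, [VW26] achieve $(n/\alpha)^{O(d)}/\epsilon^2$ and prove an $n^{\Omega(d)}$ lower bound. Without truncation, Markov random fields are learnable at every constant temperature [BMS08, KM17]. Our search over pairs of candidate neighborhoods follows [BMS08].

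Several tools come from learning noisy halfspaces. Removing outliers and averaging noisy examples into a counterexample go back to [BFKV96]; see also [Coh97, DV04], and [DGT19] for Massart noise. Weighting examples by their inverse margin appears in [CKMY20, CKST24]. Our trimming lemma uses the maximum-volume argument for barycentric spanners [AK04]. The lower bounds adapt the random polynomials of [DLNS24] and the random sets of [DGTZ18, FKT22].

## 2 Preliminaries

### 2.1 Notation

Throughout, $n\ge2$ and $d,t,k\ge1$. Let $\mathcal I_{\le k}$ be the family of nonempty subsets of $[n]$ of size at most $k$. The point $x^{\oplus I}$ is $x$ with the bits in $I$ flipped. We write $\sigma(s)=1/(1+e^{-s})$, and $e_i$ for a standard basis vector. On $[\kappa,1-\kappa]$, the inverse $\sigma^{-1}$ is $(2/\kappa)$-Lipschitz. Numerical inputs to algorithms are rounded to rationals.

### 2.2 Truncated Markov Random Fields

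Let $\mathcal T=\mathcal I_{\le t}$ and $\chi(x)=(\prod_{i\in T}x_i)_{T\in\mathcal T}$. A *Markov random field of order $t$* is a distribution
$$\mu_\theta(x)\propto\exp\langle\theta,\chi(x)\rangle,\qquad\theta\in\mathbb R^{\mathcal T}.$$
Two coordinates are *neighbors* if some $T$ with $\theta_T\neq0$ contains both. The model has *degree* at most $\Delta$ if each coordinate has at most $\Delta$ neighbors. It has *width* at most $R$ if $\sum_{T\ni i}|\theta_T|\le R$ for every $i$, so that flipping one bit changes $\mu_\theta$ by a factor of at most $e^R$. Ising models have $t=2$. Product distributions have $t=1$ and $\Delta=0$, and for them we write $z$ in place of $\theta$.

The learner receives independent samples from $\nu=\mu_\theta(\,\cdot\mid S)$. The Fisher information matrix of the truncated model is $\operatorname{Cov}_\nu(\chi)$. As in [CP26], the *conditional influence* of coordinate $i$ is $\mathrm{Inf}_i=\Pr_\nu[x^{\oplus i}\notin S]$. The distribution is *$\gamma$-fat* if $\mathrm{Inf}_i\le1-\gamma$ for all $i$.

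### 2.3 Halfspaces and Cutting Planes

Let $\mathcal U=\{u\in\{0,1\}^D:u_1=1\}$. Every halfspace $A\subseteq\mathcal U$ has a *representative* $a\in\mathbb R^D$ with
$$\|a\|_\infty\le D!,\qquad \langle a,u\rangle\ge1\text{ on }A,\qquad\langle a,u\rangle\le-1\text{ on }\mathcal U\setminus A.$$
To see this, apply Cramer's rule at a vertex of the polyhedron defined by the last two conditions.

Call a vector $c$ *valid for $w$* if $\langle c,w\pm e_i/2\rangle>0$ for all $i\in[D]$ and both signs. We use the central-cut ellipsoid method in the following form [GLS88, Theorem 3.2.1]; see also [MT94].

**Fact 2.1.** *There is a deterministic procedure, called a* learner, *which maintains a vector $h\in\mathbb Q^D$ of bit length $\mathrm{poly}(D)$. A* cut *is a rational vector $c$ with $\langle c,h\rangle\le0$. Given a cut, the learner either updates $h$ in polynomial time or* fails. *It fails on or before its $M$-th cut, where $M=\mathrm{poly}(D)$. It does not fail as long as all its cuts are valid for one vector $w$ with $\|w\|_\infty\le D!$.*

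Here $h$ is the center of an ellipsoid, initially a ball of radius $(D+1)!$. Valid cuts keep the $\ell_1$-ball of radius $1/2$ around $w$ inside the ellipsoid, and that ball has volume $1/D!$. The learner fails when the volume falls below this value or when $c=0$.

## 3 Boolean Product Distributions Truncated by Unknown $\gamma$-Fat Sets

We begin with a one-parameter problem which contains the main difficulty.

**Definition 3.1 (Truncated Coin).** Consider a source of i.i.d. draws, each either empty or a pair $(U,Y)\in\mathcal U\times\{0,1\}$. Let $\eta(u)=\Pr[Y=1\mid U=u]$. The source is a *truncated coin with bias $p$* if there are halfspaces $A,B\subseteq\mathcal U$ such that $U$ is supported on $A\cup B$ and, on this support,
$$\eta=0\text{ on }A\setminus B,\qquad\eta=p\text{ on }A\cap B,\qquad\eta=1\text{ on }B\setminus A.$$
Its *overlap* is $\Pr[U\in A\cap B]$. An empty draw belongs to no subset of $\mathcal U$.

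Thus $A$ is where the outcome $0$ survives truncation, and $B$ is where the outcome $1$ survives. Both sets are unknown, and the law of $U$ is arbitrary.

**Theorem 3.2 (Learning a Truncated Coin).** *Let $\kappa\in(0,1/2]$ and $\gamma,\epsilon,\delta\in(0,1)$. There is an algorithm that, on any source, makes at most*
$$\left(\frac{D}{\gamma\kappa}\right)^{O(1)}\frac{\log(2/\delta)}{\epsilon^2}$$
*draws, runs in time polynomial in this bound, and returns a closed interval $J\subseteq[\kappa,1-\kappa]$. If the source is a truncated coin with bias $p\in[\kappa,1-\kappa]$, then with probability at least $1-\delta$:*

1. *$p\in J$;*
2. *if the overlap is at least $\gamma$, then $J$ has length at most $\epsilon$.*

*Remark:* The first guarantee holds whatever the overlap is. We need this in Section 4, where the algorithm does not know which flips are informative.

**Corollary 3.3 (Learning under Unknown Fat Sets).** *Let $\nu$ be a $\gamma$-fat truncation of a product distribution with $\|z\|_\infty\le R$ by an unknown set of threshold degree at most $d$. Then $z$ can be estimated to $\ell_2$-error $\epsilon$, with probability $1-\delta$, from $N=(n^de^R/\gamma)^{O(1)}\epsilon^{-2}\log(2/\delta)$ samples in time $\mathrm{poly}(N)$.*

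*Proof.* Fix $i$. Let $Y=x_i$, and let $U$ list the monomials of degree at most $d$ in the other coordinates, so $D\le(n+1)^d$. Setting $x_i=0$ or $x_i=1$ in $q(x)>0$ gives halfspaces $A$ and $B$ in the variable $U$. This is a truncated coin with bias $\sigma(z_i)$ and overlap $1-\mathrm{Inf}_i\ge\gamma$. Apply Theorem 3.2 with $\kappa=\sigma(-R)$, accuracy $\epsilon\kappa/(2\sqrt n)$ and failure probability $\delta/n$. Estimate $z_i$ by $\sigma^{-1}$ of any point of the interval. ∎

### 3.1 Certifying the Bias

Let $a,b$ represent $A,B$, and let $\xi\le\tau\le1-\xi$. Checking the three values of $\eta$ shows that, on the support of $U$,
$$\operatorname{sign}\langle w,u\rangle\cdot(\eta(u)-\tau)\ge\xi\qquad\text{for}\quad w=\begin{cases}b&\text{if }\tau\le p-\xi,\\-a&\text{if }\tau\ge p+\xi.\end{cases}\tag{1}$$
Hence every positively weighted average of $(\eta(u)-\tau)u$ has positive inner product with $w$. Such averages can be estimated from data and used as cuts.

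To test a candidate bias $r$, we run three learners. Learners $A$ and $B$ search for $a$ and $b$, and their cuts are valid if $r$ is close to $p$. Learner $0$ searches for the vector $w$ in (1), and its cuts are valid if $r$ is far from $p$.

In each round we take a region which the first two learners both place in the overlap, and on which the prediction of the third is constant. If the average label there is well above $r$, we obtain a cut for learner $A$. If it is well below $r$, we obtain one for learner $B$. Otherwise we obtain one for learner $0$. Some learner must fail within $3M$ rounds, and its identity decides the test. The number of rounds does not depend on the accuracy, which gives the rate $1/\epsilon^2$. The proof is in Appendix A.

## 4 Estimation Beyond Product Distributions

For $I\subseteq[n]$, let $\psi_I(x)=\chi(x)-\chi(x^{\oplus I})\in\{0,\pm1\}^{\mathcal T}$. The *flip matrix* is
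$$\Gamma_k=\sum_{I\in\mathcal I_{\le k}}\mathbb E_{x\sim\nu}\left[\mathbf 1\{x^{\oplus I}\in S\}\,\psi_I(x)\psi_I(x)^\top\right].$$

**Assumption 4.1 (Informative Flips).** $\Gamma_k\succeq\lambda\mathrm{Id}$ for some $\lambda\in(0,1]$.

For product distributions, $\Gamma_1=\operatorname{diag}(1-\mathrm{Inf}_i)$. The two assumptions of [CP26, Section 4] supply a family $\mathcal F\subseteq\mathcal I_{\le k}$ and signed vectors $w_I$ with $\sum_{I\in\mathcal F}w_Iw_I^\top\succeq|\mathcal F|\lambda_s\mathrm{Id}$. For each $I\in\mathcal F$, with probability at least $\gamma/2^k$ the flip is feasible and $\psi_I(x)=\pm w_I$. Those assumptions therefore imply Assumption 4.1 with $\lambda=\gamma\lambda_s/2^k$.

**Theorem 4.2 (Learning under Unknown Truncation).** *Let $\mu_\theta$ have order $t$, degree at most $\Delta$ and width at most $R$. Let $S$ have threshold degree at most $d$, and suppose Assumption 4.1 holds. There is an algorithm which, given $d,t,k,\Delta,R,\lambda$, parameters $\epsilon,\delta\in(0,1)$, and*
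$$N=\left(\frac{n^{d+t+k(\Delta+1)}e^{kR}}{\lambda}\right)^{O(1)}\frac{\log(2/\delta)}{\epsilon^2}$$
*samples from $\nu$, runs in time $\mathrm{poly}(N)$ and returns $\hat\theta$ with $\|\hat\theta-\theta\|_2\le\epsilon$ with probability at least $1-\delta$. The constant in the exponent is universal.*

*Remark:* If all nonzero coefficients exceed $2\epsilon$ in magnitude, thresholding $\hat\theta$ at $\epsilon$ recovers the graph exactly. For fixed $d,t,k,\Delta$, the bound remains polynomial when $R=O(\log n)$ and $\lambda\ge1/\mathrm{poly}(n)$.

The next proposition gives two ways to verify the assumption. A set is *unate* if each coordinate has a favored value such that changing the coordinate to that value never leaves the set. Every halfspace is unate.

**Proposition 4.3.** *Let $\mu_\theta$ have order $t$ and width at most $R$, and put $c=e^{-tR}(6n)^{-2t}$.*

1. *Suppose that for every $T\in\mathcal T$, the subcube $\{x^{\oplus I}:I\subseteq T\}$ lies in $S$ with probability at least $\gamma$ over $x\sim\nu$. Then $\Gamma_1\succeq c\gamma\mathrm{Id}$.*
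2. *If $S$ is unate and $\operatorname{Cov}_\nu(\chi)\succeq\lambda\mathrm{Id}$, then $\Gamma_1\succeq c\lambda\mathrm{Id}$.*
3. *For every $S$, $\Gamma_1\preceq2n(1+e^R)\operatorname{Cov}_\nu(\chi)$.*

For unate sets, the least eigenvalues of the flip matrix and the Fisher information thus agree up to a factor $(ne^R)^{O(t)}$. This gives, for such sets, a comparison of the kind sought in question (i) of [CP26]. Part 2 and Theorem 4.2 with $d=k=1$ yield the following.

**Corollary 4.4 (Learning under an Unknown Halfspace).** *Let $\mu_\theta$ be as in Theorem 4.2, let $S$ be an unknown halfspace, and suppose $\operatorname{Cov}_\nu(\chi)\succeq\lambda\mathrm{Id}$. Then $\theta$ can be estimated to $\ell_2$-error $\epsilon$, with probability $1-\delta$, from $N=(n^{t+\Delta}e^{tR}/\lambda)^{O(1)}\epsilon^{-2}\log(2/\delta)$ samples in time $\mathrm{poly}(N)$.*

### 4.1 Proof Sketch

Fix a set $I$ of bits to flip, and condition on the values of a set $Q$ of other coordinates. If $Q$ contains all outside neighbors of $I$, the choice between a pattern on $I$ and its complement is a truncated coin. Its bias is $\sigma(\langle\theta,\psi_I(x)\rangle)$.

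Since the graph is unknown, we apply Theorem 3.2 for every $Q$ of size at most $2k\Delta$. Some of the resulting intervals are meaningless. We combine them by a max–min rule over pairs of candidate neighborhoods. The combined interval contains the correct bias at every point $x$, and it is short for almost all feasible flips.

Each combined interval gives two linear inequalities on $\theta$. By Assumption 4.1, the short intervals constrain every direction, so any solution of these inequalities is close to $\theta$. Appendix B gives the details.

## 5 Lower Bounds on the Sample Complexity under Unknown Truncation

**Theorem 5.1 (Sample Complexity Lower Bounds).** *Consider estimators which see only samples from a truncated product distribution with $\|z\|_\infty\le1$ and $\mu_z(S)\ge1/2$, and which succeed with probability at least $9/10$.*

1. *Let $1\le d\le n-1$. Estimating $z_n$ within $1/3$ on all $1/2$-fat instances of threshold degree at most $d$ requires $\Omega\big(\binom{n-1}{d}^{1/2}\big)$ samples.*
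2. *Let $0<\epsilon\le1/10$ and $1\le m\le n-1$. Estimating $z_n$ within $\epsilon$ on all instances with $\sum_i\mathrm{Inf}_i\le6\epsilon(m+1)$ requires $\Omega(2^{m/2})$ samples.*

*Remark:* With a membership oracle, the first task needs only $O(1)$ samples [FKT22, CP26]. A polynomial cost for removing the oracle is therefore unavoidable. Taking $m=n-1$ and $\epsilon=1/n^2$ in part 2 gives the second claim of Informal Theorem 3.

### 5.1 Construction of the Adversarial $S$

Write $x=(u,x_n)$ and take $z=0$. For a function $F:\{0,1\}^{n-1}\to\{0,1\}$, let
$$S_F=\{(u,x_n):x_n=0\text{ or }F(u)=1\}.$$
Suppose the values of $F$ at random points look like independent $\mathrm{Bernoulli}(\rho)$ variables. Then the samples look like those of an untruncated product distribution with $z_n=\ln\rho$. For part 1, $F$ thresholds a random degree-$d$ polynomial. For part 2, $F$ is a random function of $m$ coordinates that is rarely zero. The proof is in Appendix C.

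## Conclusion and Future Work

For threshold sets of constant degree, estimation from local flips needs neither a membership oracle nor independent coordinates. We have not optimized the polynomial in $n$, which is large.

Three questions remain open. (i) Our exponent depends on the degree of the graph. Does bounded width alone suffice, as it does without truncation [KM17]? (ii) Is polynomial time possible for an unknown intersection of two halfspaces? (iii) What is the optimal dependence on $n$ for a single halfspace?

## References

[AK04] B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. STOC 2004.

[BCŠV18] A. Blanca, Z. Chen, D. Štefankovič, E. Vigoda. Structure learning of $H$-colorings. ALT 2018.

[BFKV96] A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. FOCS 1996.

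[Blu92] A. Blum. Rank-$r$ decision trees are a subclass of $r$-decision lists. Inf. Process. Lett., 1992.

[BMS08] G. Bresler, E. Mossel, A. Sly. Reconstruction of Markov random fields from samples: some observations and algorithms. RANDOM 2008.

[CKMY20] S. Chen, F. Koehler, A. Moitra, M. Yau. Classification under misspecification: halfspaces, generalized linear models, and evolvability. NeurIPS 2020.

[CKST24] G. Chandrasekaran, V. Kontonis, K. Stavropoulos, K. Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. NeurIPS 2024. arXiv:2501.09851.

[Coh97] E. Cohen. Learning noisy perceptrons by a perceptron in polynomial time. FOCS 1997.

[CP25] R. Chauhan, I. Panageas. Learning the inverse temperature of Ising models under hard constraints using one sample. arXiv:2509.20993.

[CP26] R. Chauhan, I. Panageas. Efficient learning of truncated Boolean product distributions: influence to the rescue. arXiv:2607.22889.

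[DDS15] A. De, I. Diakonikolas, R. Servedio. Learning from satisfying assignments. SODA 2015. Full version: arXiv:1211.1722.

[DGT19] I. Diakonikolas, T. Gouleakis, C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. NeurIPS 2019.

[DGTZ18] C. Daskalakis, T. Gouleakis, C. Tzamos, M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. FOCS 2018.

[DLNS24] A. De, H. Li, S. Nadimpalli, R. Servedio. Detecting low-degree truncation. STOC 2024.

[DV04] J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. J. Comput. Syst. Sci., 2004.

[FKT22] D. Fotakis, A. Kalavasis, C. Tzamos. Efficient parameter estimation of truncated Boolean product distributions. Algorithmica, 2022.

[GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[KM17] A. Klivans, R. Meka. Learning graphical models using multiplicative weights. FOCS 2017.

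[KTZ19] V. Kontonis, C. Tzamos, M. Zampetakis. Efficient truncated statistics with unknown truncation. FOCS 2019.

[LMZ24] J. Lee, A. Mehrotra, M. Zampetakis. Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. FOCS 2024.

[LSSW26] H. Liu, D. N. Sridharan, D. Steurer, M. Wiedmer. Fast algorithms for learning a Gaussian under halfspace truncation with optimal sample complexity. arXiv:2606.27298.

[MT94] W. Maass, G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, 1994.

[Nat87] B. Natarajan. On learning Boolean functions. STOC 1987.

[SS12] A. Sly, N. Sun. The computational hardness of counting in two-spin models on $d$-regular graphs. FOCS 2012.

[VW26] A. Vári-Kakas, M. Wiedmer. A general approach to polynomial-time truncated learning via low-degree moments. arXiv:2612.08812.

## A Omitted Proofs of Section 3

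Set $\beta=1/(100M)$, with $M$ as in Fact 2.1. For a learner's vector $h$, define
$$\phi_h(u)=\begin{cases}u/|\langle h,u\rangle|&\text{if }\langle h,u\rangle\ne0,\\u&\text{otherwise,}\end{cases}\qquad\text{so that}\qquad\langle h,\phi_h(u)\rangle=\operatorname{sign}\langle h,u\rangle.$$
Since $h$ has bit length $\mathrm{poly}(D)$, there is a known $\ell=\mathrm{poly}(D)$ such that
$$2^{-\ell}\le|\langle w,\phi_h(u)\rangle|\le2^{\ell}\qquad\text{for all }u\in\mathcal U\text{ and }w\in\{\pm a,\pm b\}.\tag{2}$$

### A.1 Trimming a Region

The range in (2) is exponential, so empirical averages need not concentrate. We first remove outliers.

Let $G_1\subseteq\mathcal U$ have positive probability, and let $\Phi:\mathcal U\to\mathbb Q^{3D}$ be efficiently computable. Put
$$L=\lceil4\ell/\beta\rceil,\qquad m=\lceil6DL/\beta\rceil.$$
For $j=1,\dots,L$, draw independent points $u^1,\dots,u^m$ from the law of $U$ given $U\in G_j$, and set
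$$G_{j+1}=\Big\{u\in G_j:\ \Phi(u)=\sum_{i=1}^m\alpha_i\Phi(u^i)\text{ for some }\alpha\in[-1,1]^m\Big\}.$$
Return $G=G_j$ for a uniformly random $j\in[L]$. Each $G_{j+1}$ contains the sampled points, so it has positive probability. Membership of a point of $G_1$ in any $G_j$ is decided by at most $L$ linear programs.

**Lemma A.1 (Trimming).**

1. *With probability at least $1-\beta$, every $G_j$ satisfies $\Pr[U\in G_j]\ge\frac12\Pr[U\in G_1]$.*
2. *Fix $w$ with $2^{-\ell}\le|\langle w,\Phi(u)\rangle|\le2^\ell$ on $\mathcal U$. With probability at least $1-\beta$,*
$$\max_{u\in G}|\langle w,\Phi(u)\rangle|\le4m\,\mathbb E\big[|\langle w,\Phi(U)\rangle|\ \big|\ U\in G\big].$$

*Proof.* Among any $m+1$ vectors in $\mathbb R^{3D}$, choose a basis of their span with maximum volume. By Cramer's rule, each remaining vector is a combination of this basis with coefficients in $[-1,1]$. So at most $3D$ of the vectors fail to be such a combination of the others.

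By exchangeability, a fresh point of $G_j$ lies outside $G_{j+1}$ with probability at most $3D/(m+1)$. The expected fraction of the mass of $G_1$ removed over all stages is thus at most $3DL/(m+1)\le\beta/2$. Markov's inequality gives part 1.

For part 2, let $X_j$ be the maximum of $|\langle w,\Phi\rangle|$ on $G_j$, and let $E_j$ be its conditional mean there. Call stage $j$ *bad* if $X_j>4mE_j$. By construction,
$$X_{j+1}\le\sum_{i=1}^m|\langle w,\Phi(u^i)\rangle|,$$
and the right side has mean $mE_j$ given the past. Hence at a bad stage, with conditional probability at least $1/2$, we have $X_{j+1}\le2mE_j<X_j/2$.

The sequence $X_j$ is non-increasing and lies in $[2^{-\ell},2^\ell]$, so it halves at most $2\ell$ times. The expected number of bad stages is therefore at most $4\ell$. A random stage is bad with probability at most $4\ell/L\le\beta$. ∎

Let $N_0=\lceil288m^2\xi^{-2}\ln(2D/\beta)\rceil$. We write $\widehat{\mathbb E}$ for the average over $N_0$ fresh draws conditioned on $U\in G$.

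**Lemma A.2 (Valid cuts).** *Suppose $w\in\{b,-a\}$ and $\tau\in[0,1]$ satisfy the inequality in (1). Let $E=\mathbb E[\,|\langle w,\phi_h(U)\rangle|\mid U\in G]$, and suppose $|\langle w,\phi_h\rangle|\le4mE$ on $G$. Then $\widehat{\mathbb E}[(Y-\tau)\phi_h(U)]$ is valid for $w$ with probability at least $1-\beta$.*

*Proof.* Fix $w'=w\pm e_i/2$. Since $|\langle w,u\rangle|\ge1$, the ratio $\langle w',u\rangle/\langle w,u\rangle$ lies in $[1/2,3/2]$. Given $U\in G$, the variable $(Y-\tau)\langle w',\phi_h(U)\rangle$ therefore has mean at least $\xi E/2$ and magnitude at most $6mE$. By Hoeffding's inequality, its empirical mean is nonpositive with probability at most
$$\exp\left(-\frac{N_0\xi^2}{288m^2}\right)\le\frac{\beta}{2D}.$$
Take a union bound over the $2D$ choices of $w'$. ∎

### A.2 Testing a Candidate Bias

**Algorithm 1: Test$(r,\xi)$,** for $r\in[\kappa,1-\kappa]$ and $0<\xi\le\kappa/3$.

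Start three learners, with vectors $h_A,h_B,h_0$. Repeat the following round using fresh draws.

1. Make $\lceil\frac{2}{\kappa\gamma}\ln\frac1\beta\rceil$ draws. If one has $Y=0$ and $\langle h_A,U\rangle\le0$, give the cut $U$ to learner $A$ and go to step 5. If one has $Y=1$ and $\langle h_B,U\rangle\le0$, give the cut $U$ to learner $B$ and go to step 5.

2. For $s\in\{-1,0,1\}$, let
$$G^s=\{u:\langle h_A,u\rangle>0,\ \langle h_B,u\rangle>0,\ \operatorname{sign}\langle h_0,u\rangle=s\}.$$
Compute the frequencies of these sets in $O(\gamma^{-2}\log(1/\beta))$ draws, enough for all three to have error at most $\gamma/24$ with probability $1-\beta$. Choose an $s$ with frequency at least $\gamma/8$. If there is none, **reject**.

3. Trim $G_1=G^s$ using $\Phi=(\phi_{h_A},\phi_{h_B},\phi_{h_0})$, obtaining $G$.

4. Collect $N_0$ draws in $G$ and form
$$\begin{aligned}c_A&=\widehat{\mathbb E}[(r+2\xi-Y)\,\phi_{h_A}(U)],\\c_B&=\widehat{\mathbb E}[(Y-r+2\xi)\,\phi_{h_B}(U)],\\c_0&=\widehat{\mathbb E}[(Y-r-2s\xi)\,\phi_{h_0}(U)].\end{aligned}$$
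If $\widehat{\mathbb E}Y\ge r+2\xi$, give $c_A$ to learner $A$. If $\widehat{\mathbb E}Y\le r-2\xi$, give $c_B$ to learner $B$. Otherwise give $c_0$ to learner $0$.

5. If learner $0$ has failed, **accept**. If learner $A$ or $B$ has failed, **reject**.

Steps 3 and 4 obtain conditional draws by rejection sampling. If together they exceed a cap of $24(Lm+N_0)/(\gamma\beta)$ draws in one round, the test stops and rejects.

**Lemma A.3 (Correctness of the test).** *On any source, Algorithm 1 makes at most $(D/\gamma\kappa)^{O(1)}\xi^{-2}$ draws and runs in time polynomial in this bound and the bit length of its input. On a truncated coin with bias $p\in[\kappa,1-\kappa]$:*

1. *if $|p-r|\ge3\xi$, it rejects with probability at least $3/4$;*
2. *if $|p-r|\le\xi$ and the overlap is at least $\gamma$, it accepts with probability at least $3/4$.*

*Proof.* Since $G\subseteq G^s$,
$$\langle c_A,h_A\rangle=r+2\xi-\widehat{\mathbb E}Y,\qquad\langle c_B,h_B\rangle=\widehat{\mathbb E}Y-r+2\xi,\qquad\langle c_0,h_0\rangle=s(\widehat{\mathbb E}Y-r)-2s^2\xi.$$
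In each case of step 4, the relevant inner product is nonpositive, so the vector given is a cut. Every completed round gives one cut, and hence the test stops within $3M$ rounds. This proves the resource bounds.

All thresholds used in step 4 lie in $[r-2\xi,r+2\xi]\subseteq[\xi,1-\xi]$, and they are fixed before the draws of that step. By (2), Lemma A.1 applies to $\pm a$ or $\pm b$ placed in any one of the three blocks of $\mathbb R^{3D}$. We analyze the process without the cap, and treat exceeding the cap as an additional way to reject.

*Part 1.* Let $w=b$ if $p>r$, and $w=-a$ otherwise. Then (1) holds for this $w$ and every $\tau\in[r-2\xi,r+2\xi]$. By Lemmas A.1 and A.2, in each round $c_0$ is valid for $w$ except with probability $2\beta$. With probability at least $1-6M\beta\ge3/4$, learner $0$ therefore receives only valid cuts and does not fail. In that case the test rejects.

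*Part 2.* Now (1) holds for $(w,\tau)=(b,r-2\xi)$ and for $(w,\tau)=(-a,r+2\xi)$. The cuts of step 1 are always valid, for $a$ and $b$ respectively, because $Y=0$ implies $U\in A$ and $Y=1$ implies $U\in B$. We bound the remaining errors in one round, conditionally on the past.

- Suppose the part of $A\cap B$ outside $\bigcup_sG^s$ has probability greater than $\gamma/2$. Then each draw of step 1 yields a cut with probability at least $\kappa\gamma/2$, so we reach step 2 with probability at most $\beta$.
- Otherwise some $G^s$ has probability at least $\gamma/6$. Except with probability $\beta$, step 2 does not reject and chooses a set of probability at least $\gamma/12$.
- By Lemma A.1, except with probability $\beta$, all the trimmed sets then have probability at least $\gamma/24$.
- The expected number of draws spent on sets of probability at least $\gamma/24$ is at most $24(Lm+N_0)/\gamma$. These draws exceed the cap with probability at most $\beta$.
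- By Lemmas A.1 and A.2, except with probability $4\beta$, the vector $c_B$ is valid for $b$ and $-c_A$ is valid for $-a$. The latter means that $c_A$ is valid for $a$.

Over all rounds, the total error probability is at most $3M\cdot8\beta<1/4$. If no error occurs, neither learner $A$ nor learner $B$ fails, and no other rejection occurs. Since the test stops, it accepts. ∎

### A.3 Proof of Theorem 3.2

Start with $J=[\kappa,1-\kappa]$. While the length $|J|$ exceeds $\epsilon$, do the following.

1. Put $\xi=\kappa|J|/6$. Choose at most $7/\kappa$ points of $J$ such that every point of $J$ is within $\xi$ of one of them.
2. For each chosen point $r$, repeat Test$(r,\xi)$ and take the majority. Use enough repetitions to reduce the error in Lemma A.3 to $\delta\kappa\epsilon/(14|J|)$.
3. If no point is accepted, return $J$. Otherwise replace $J$ by $J\cap[r-3\xi,r+3\xi]$ for an accepted $r$.

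Return $J$ once $|J|\le\epsilon$.

Each replacement multiplies the length by at most $\kappa\le1/2$. Counting iterations backwards from the last one as $i=0,1,\dots$, iteration $i$ starts with $|J|\ge2^i\epsilon$. The total error probability is therefore at most $\frac\delta2\sum_i2^{-i}\le\delta$.

Suppose no majority is in error. Every accepted $r$ satisfies $|p-r|<3\xi$, so $p$ remains in $J$. If the overlap is at least $\gamma$, a point within $\xi$ of $p$ is accepted in every iteration, so the algorithm continues until $|J|\le\epsilon$.

On any source, the number of draws is at most
$$\left(\frac D{\gamma\kappa}\right)^{O(1)}\sum_{i\ge0}\frac{i+\log(14/\kappa\delta)}{4^i\epsilon^2}=\left(\frac D{\gamma\kappa}\right)^{O(1)}\frac{\log(2/\delta)}{\epsilon^2}.$$
The running time is polynomial in this bound by Lemma A.3. ∎

## B Omitted Proofs of Section 4

### B.1 The Algorithm

A *probe* is a triple $(I,Q,y)$ with $I\in\mathcal I_{\le k}$, $Q\subseteq[n]\setminus I$, $|Q|\le2k\Delta$ and $y\in\{0,1\}^{I\cup Q}$. There are at most $P=(2n+1)^{k+2k\Delta}$ probes.

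A probe defines a source as follows. Draw $x\sim\nu$. Set $Y=1$ if $x_{I\cup Q}=y$, set $Y=0$ if $x_{I\cup Q}=y^{\oplus I}$, and declare the draw empty otherwise. Let $U$ list the monomials of degree at most $d$ in the coordinates outside $I\cup Q$, so $D\le(n+1)^d$. Put
$$\kappa=\sigma(-kR),\qquad\gamma=\frac{\lambda}{4P|\mathcal T|},\qquad\epsilon'=\frac{\epsilon\kappa}{4}\sqrt{\frac\lambda P}.$$

**Algorithm 2.**

1. For every probe, run the algorithm of Theorem 3.2 with parameters $\kappa,\gamma,\epsilon'$ and failure probability $\delta/(2P)$. Write $[\mathrm{lo}_{I,Q}(x),\mathrm{hi}_{I,Q}(x)]$ for the interval returned for the probe $(I,Q,x_{I\cup Q})$.

2. With $Q_1,Q_2$ ranging over subsets of $[n]\setminus I$ of size at most $k\Delta$, define
$$\mathrm{lo}_I(x)=\max_{Q_1}\min_{Q_2}\mathrm{lo}_{I,Q_1\cup Q_2}(x),\qquad\mathrm{hi}_I(x)=\min_{Q_1}\max_{Q_2}\mathrm{hi}_{I,Q_1\cup Q_2}(x).$$

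3. Draw $N_1=O\big((P|\mathcal T|/\lambda)^2\log(2|\mathcal T|/\delta)\big)$ fresh samples $x^{(1)},\dots,x^{(N_1)}$. Return any $\hat\theta$ satisfying
$$\sigma^{-1}\big(\mathrm{lo}_I(x^{(j)})\big)\le\langle\hat\theta,\psi_I(x^{(j)})\rangle\le\sigma^{-1}\big(\mathrm{hi}_I(x^{(j)})\big)\quad\text{for all }j\in[N_1],\ I\in\mathcal I_{\le k}.\tag{3}$$

The bounds in (3) are rounded outwards by at most $\epsilon'/(2\kappa)$, so that step 3 is a rational linear program.

### B.2 Proof of Theorem 4.2

Let $\partial I$ be the set of neighbors of $I$ outside $I$, so $|\partial I|\le k\Delta$. Define
$$g_I(x)=\sigma(\langle\theta,\psi_I(x)\rangle).$$
By the width bound, $g_I(x)\in[\kappa,1-\kappa]$. Every $T$ with $\theta_T\ne0$ that meets $I$ lies in $I\cup\partial I$, so $g_I(x)$ depends only on $x_{I\cup\partial I}$.

*Probes with $Q\supseteq\partial I$ are truncated coins.* The vector $U$ determines the coordinates outside $I\cup Q$. Let $x^1$ and $x^0$ be their completions by $y$ and $y^{\oplus I}$. The conditions $q(x^0)>0$ and $q(x^1)>0$ define halfspaces $A$ and $B$ in the variable $U$. If only one completion lies in $S$, it determines $Y$. If both do, the odds of $Y=1$ are
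$$\nu(x^1)/\nu(x^0)=\exp\langle\theta,\psi_I(x^1)\rangle,$$
which depends only on $y$. So the source is a truncated coin with bias $g_I(x^1)$ and overlap
$$\omega(I,Q,y)=\Pr_\nu\big[x_{I\cup Q}\in\{y,y^{\oplus I}\},\ x^{\oplus I}\in S\big].$$
We define $\omega$ by this formula for all probes. With probability at least $1-\delta/2$, both conclusions of Theorem 3.2 hold for every probe with $Q\supseteq\partial I$. Assume this from now on.

*The combined intervals are correct.* For any $Q_1$, the choice $Q_2=\partial I$ gives an interval containing $g_I(x)$. Hence
$$\mathrm{lo}_I(x)\le g_I(x)\le\mathrm{hi}_I(x)\qquad\text{for all }x,I.$$
In particular, $\theta$ satisfies (3).

Call $(x,I)$ *good* if $x^{\oplus I}\in S$ and $\omega(I,Q,x_{I\cup Q})\ge\gamma$ for every admissible $Q$. This property does not depend on the samples. For a good pair, take $Q_1=\partial I$. For every $Q_2$, the resulting interval contains $g_I(x)$ and has length at most $\epsilon'$. Thus $\mathrm{lo}_I(x)\ge g_I(x)-\epsilon'$ and $\mathrm{hi}_I(x)\le g_I(x)+\epsilon'$. Using the Lipschitz bound on $\sigma^{-1}$ and including the rounding, we obtain
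$$|\langle\hat\theta-\theta,\psi_I(x^{(j)})\rangle|\le\frac{5\epsilon'}{2\kappa}\qquad\text{whenever }(x^{(j)},I)\text{ is good}.\tag{4}$$

*Good pairs constrain every direction.* A feasible pair that is not good is counted in $\omega(I,Q,y)$ for some probe with $\omega(I,Q,y)<\gamma$. Therefore
$$\sum_{I\in\mathcal I_{\le k}}\Pr_\nu[x^{\oplus I}\in S,\ (x,I)\text{ not good}]\le P\gamma.$$
Let $W(x)=\sum_I\mathbf 1\{(x,I)\text{ good}\}\psi_I(x)\psi_I(x)^\top$. Since $\|\psi_I(x)\|_2^2\le|\mathcal T|$,
$$\mathbb E_\nu W\succeq\Gamma_k-P\gamma|\mathcal T|\,\mathrm{Id}\succeq\tfrac34\lambda\,\mathrm{Id}.$$

The entries of $W$ lie in $[-P,P]$. By Hoeffding's inequality, with probability at least $1-\delta/2$, every entry of $\widehat W=\frac1{N_1}\sum_jW(x^{(j)})$ is within $\lambda/(4|\mathcal T|)$ of its mean. Then $\widehat W\succeq\frac\lambda2\mathrm{Id}$, and (4) gives
$$\frac\lambda2\|\hat\theta-\theta\|_2^2\le(\hat\theta-\theta)^\top\widehat W(\hat\theta-\theta)\le P\left(\frac{5\epsilon'}{2\kappa}\right)^2=\frac{25}{64}\lambda\epsilon^2.$$
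Hence $\|\hat\theta-\theta\|_2\le\epsilon$.

Finally, each of $P$, $D$, $|\mathcal T|$, $1/\kappa$, $1/\gamma$ and $\epsilon/\epsilon'$ is at most $(n^{d+t+k(\Delta+1)}e^{kR}/\lambda)^{O(1)}$. The resource bounds of Theorem 3.2 hold on every source, including probes with $Q\not\supseteq\partial I$. The stated sample and time bounds follow. ∎

### B.3 Proof of Proposition 4.3

Fix $v\in\mathbb R^{\mathcal T}$, and put $f=\langle v,\chi\rangle$ and $\mathcal E=v^\top\Gamma_1v$.

*Part 1.* Fix $T\in\mathcal T$ and $i\in T$. Let $Z\subseteq S$ be a subcube whose free coordinates are $T$. The iterated difference of $f$ over $Z$ is
$$f_T(Z)=\sum_{T'\supseteq T}v_{T'}\prod_{j\in T'\setminus T}x_j,$$
where the $x_j$ are the fixed coordinates of $Z$. It is also a signed sum of $2^{|T|-1}$ differences $f(x)-f(x^{\oplus i})$ with $x\in Z$. By Cauchy–Schwarz,
$$f_T(Z)^2\le2^t\sum_{x\in Z}\big(f(x)-f(x^{\oplus i})\big)^2.$$
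Each $x\in Z$ has $\nu(x)\ge2^{-t}e^{-tR}\nu(Z)$. Summing over these disjoint subcubes gives
$$\mathcal E\ge4^{-t}e^{-tR}\sum_{Z\subseteq S}\nu(Z)f_T(Z)^2.$$

The subcubes have total mass at least $\gamma$, so one of them satisfies $|f_T(Z)|\le\rho$, where $\rho=(4^te^{tR}\mathcal E/\gamma)^{1/2}$. Consequently
$$|v_T|\le\rho+\sum_{T'\supsetneq T}|v_{T'}|.$$
A set $T$ has at most $n^j$ supersets of size $|T|+j$. Downward induction on $|T|$ therefore gives $|v_T|\le(3n)^{t-|T|}\rho$. It follows that
$$\|v\|_2^2\le\sum_{j=1}^tn^j(3n)^{2(t-j)}\rho^2\le(3n)^{2t}\rho^2=\frac{\mathcal E}{c\gamma}.$$

*Part 2.* Fix $T\in\mathcal T$, and consider the event that no coordinate in $T$ has its favored value. Its indicator is a polynomial of degree $|T|$ in which $\prod_{i\in T}x_i$ has coefficient $\pm1$. Its variance is therefore at least $\lambda$, and so is its probability. On this event, unateness places the whole subcube $\{x^{\oplus I}:I\subseteq T\}$ in $S$. Apply part 1 with $\gamma=\lambda$.

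*Part 3.* Let $\bar f=f-\mathbb E_\nu f$. Whenever $x,x^{\oplus i}\in S$, we have $\nu(x)\le e^R\nu(x^{\oplus i})$, and so
$$\nu(x)\big(f(x)-f(x^{\oplus i})\big)^2\le2\nu(x)\bar f(x)^2+2e^R\nu(x^{\oplus i})\bar f(x^{\oplus i})^2.$$
Summing over $x$ and $i$ gives $\mathcal E\le2n(1+e^R)\operatorname{Var}_\nu(f)$. ∎

## C Omitted Proofs of Section 5

### C.1 Proof of Theorem 5.1

Let $F$ be random, and recall that $S_F$ has uniform mass at least $1/2$. We generate $N$ truncated samples by drawing uniform proposals $(u^j,x_n^j)$ and keeping the first $N$ that lie in $S_F$. If the labels $F(u^j)$ are replaced by independent $\mathrm{Bernoulli}(\rho)$ variables, the same procedure produces samples from the untruncated product distribution with $z=(0,\dots,0,\ln\rho)$. We call this the *null instance*. For the values of $\rho$ below, it satisfies the hypotheses of both parts.

In each experiment, $100N$ proposals suffice except with probability $1/50$, by Markov's inequality. Let $\tau$ be the total variation distance between the two laws of the first $100N$ labeled proposals. The two laws of the $N$ samples are then within distance $\tau+1/25$.

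Suppose that $S_F$ satisfies the relevant hypotheses with probability at least $1/2$, and that $|\ln\rho|$ exceeds twice the required accuracy. The estimator outputs a value within that accuracy of $0$ with probability at least $0.45$ in the first experiment, and at most $0.1$ on the null instance. Hence
$$\tau\ge0.3.\tag{5}$$

*Part 1.* Take $\rho=1/2$, noting that $\ln2>2/3$. Let $D=\binom{n-1}d$ and $F(u)=\mathbf 1\{q(u)>0\}$, where
$$q(u)=D^{-1/2}\sum_{T\subseteq[n-1],\,|T|=d}g_T\prod_{i\in T}(2u_i-1)$$
and the $g_T$ are independent standard Gaussians. For large $K$ we have $S_F=\{q(u)+K(1-x_n)>0\}$, so $S_F$ has threshold degree at most $d$.

Each of the first $n-1$ coordinates can be flipped whenever $x_n=0$, which has probability at least $1/2$. By the symmetry $q\mapsto-q$, with probability at least $1/2$ the function $F$ equals one on at least half of the cube. In that case the last coordinate can be flipped with probability at least $2/3$, so the instance is $1/2$-fat.

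Given the proposals, the vector $(q(u^j))_j$ is a centered Gaussian whose covariance $\Sigma$ has unit diagonal. By orthogonality of the characters, each off-diagonal entry has second moment $1/D$. Hence $\mathbb E\|\Sigma-\mathrm{Id}\|_F\le100N/\sqrt D$.

If $\|\Sigma-\mathrm{Id}\|_F\le1/2$, the eigenvalues $s_i$ of $\Sigma-\mathrm{Id}$ satisfy
$$D_{\mathrm{KL}}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\mathrm{Id})\big)=\tfrac12\sum_i\big(s_i-\ln(1+s_i)\big)\le\tfrac12\|\Sigma-\mathrm{Id}\|_F^2.$$
The total variation distance between the two Gaussians is thus at most $2\|\Sigma-\mathrm{Id}\|_F$, by Pinsker's inequality in this case and trivially otherwise. Taking signs gives $\tau\le200N/\sqrt D$. By (5), $N=\Omega(\sqrt D)$.

*Part 2.* Take $\rho=1-3\epsilon$, so that $2\epsilon<|\ln\rho|\le1$. Let $F$ depend only on the first $m$ coordinates, with independent $\mathrm{Bernoulli}(\rho)$ values on $\{0,1\}^m$. By Markov's inequality, with probability at least $1/2$ the fraction $\zeta$ of zeros of $F$ is at most $6\epsilon$.

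At most $m+1$ coordinates have nonzero influence, and each satisfies
$$\mathrm{Inf}_i\le\frac{2^n-|S_F|}{|S_F|}=\frac{\zeta/2}{1-\zeta/2}\le\zeta.$$
So with probability at least $1/2$, the total influence is at most $6\epsilon(m+1)$.

The labels are independent unless two proposals agree on their first $m$ coordinates. Therefore $\tau\le(100N)^2/2^m$, and (5) gives $N=\Omega(2^{m/2})$. ∎
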